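\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\title{Causal Identification in Observable State-Space Models without the Front Door}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forecasting the effect of a treatment in continuous time is difficult when the state is latent and hidden disturbances influence both treatment and measurement. Wendland, Freitag and Kschischo showed that, for an observable state, the potential-outcome distribution is identified by composing a filtering distribution, a transition law and a measurement law. Their proof applies the conditional front-door criterion on a time grid and then refines the grid.

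We give a direct proof. The disturbance in the final measurement is independent of everything before it, so the formula follows by conditioning on the final state and then on the initial state. Repeating this computation in the observational data shows that, under observability, the formula is a regression on observed variables. A short uniqueness argument covers dynamic treatment regimes. No graphical criterion, integral over alternative treatments or discretization of the model is needed.
\end{abstract}

\section{Introduction}

A clinician choosing between treatment plans needs the distribution of the patient's outcome under each plan, given the record so far. In observational data, treatments respond to that record and to influences that were never measured.

\citet[Theorem~4.3]{wfk}, henceforth WFK, identify this distribution in a continuous-time state-space model. They discretize time, verify the conditional front-door criterion of \citet{xu} with the future state as mediator, and integrate the alternative treatments out of the resulting formula. They then pass to the limit in two partitions.

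We start from the observation that the confounding addressed by the front-door criterion does not arise here. Given the state at the forecast time $T$, the outcome depends only on the disturbance at time $T$. Every treatment that can affect the outcome is chosen before $T$, and is therefore independent of that disturbance. This remains true after an intervention, so one can compute directly in the intervened system.

\textbf{Contributions.}
(i) We derive the adjustment formula for fixed paths and dynamic regimes together, by two applications of the tower property.
(ii) We obtain identification for fixed paths by repeating the same computation in the data.
(iii) We prove identification when treatment responds to observations inside the forecast window. For latent ODEs, this does not require knowing how to reconstruct the state.

\section{Problem statement}

Let $Y$ be the observed process and $A$ the treatment process. Write
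\[
O_u=(Y_{[0,u)},A_{[0,u)}),\qquad H_u=(Y_u,O_u)
\]
for the record before and after the measurement at time $u$. Fix a decision time $t$ and a forecast time $T=t+s>t$.

A \emph{regime} $\pi$ sets $A_u=\pi_u(H_u)$ for $t\le u<T$. A fixed path $a=a_{[t,T)}$ is a regime that ignores the record. Variables under $\pi$ carry a superscript $\pi$, and factual variables carry none. The target is the conditional potential-outcome distribution
\[
P(Y_T^\pi\in\cdot\mid H_t).
\]
We use probability kernels in place of densities, so that deterministic dynamics are included. Identities between conditional distributions hold almost surely.

\section{Preliminaries}

WFK state several of their hypotheses in words or through a graph. This section fixes their meaning.

\subsection{State-space model and potential outcomes}

The latent state $Z_u\in\mathbb R^{d_z}$ has right-continuous paths. It is driven by the treatment and possibly by a process noise $\xi$. Written as equations, the rest of the causal graph (WFK, Figure~1) is
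\begin{equation}\label{eq:model}
Y_u=h(Z_u,\epsilon_u),\qquad A_u=b_u(H_u,Z_u,\epsilon_u).
\end{equation}
The hidden disturbance $\epsilon_u$ enters both equations and includes any measurement error or randomization at time $u$. The assignment rule $b$ is arbitrary.

An intervention replaces $b$ by $\pi$ from time $t$ on and changes nothing else. This expresses consistency and the stable unit treatment value assumption (SUTVA). In particular, $(Z_t,H_t)$ is unaffected. No arrow of the graph points backward in time, so with or without intervention
\begin{equation}\label{eq:past}
(Z_{[0,u]},O_u)\ \text{ is a measurable function of }\ (Z_0,\xi,\epsilon_{[0,u)}).
\end{equation}
The \emph{measurement law} is $q_u(B\mid z)=P(h(z,\epsilon_u)\in B)$.

The main example is the \emph{latent ODE} $\dot Z_u=f(Z_u,A_u)$ with $f$ Lipschitz in the state. We write its flow as $Z_u=\Phi_u(Z_t,A_{[t,u)})$.

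\begin{definition}\label{def:obs}
The state is \textbf{observable} if $Z_u=r_u(H_u)$ for $t\le u\le T$, with measurable reconstruction maps $r_u$.
\end{definition}

This is the form in which the proof of WFK uses observability. There the reconstructed state is then treated as data.

\subsection{Positivity}\label{sec:pos}

Treatment paths are taken in a Polish space. Call a variable $X$ \emph{supported} under $\pi$ if $X^\pi$ lies almost surely in the support of the factual conditional law of $X$ given $H_t$. A fixed path satisfies \emph{positivity} if $A_{[t,T)}$ is supported. A regime satisfies \emph{sequential positivity} if $(Z_u,A_{[t,u)},A_u)$ is supported for each $u\in[t,T]$, with $A_T$ omitted.

We use positivity in only one way. If $X$ is supported and $\varphi,\varphi'$ are continuous in their second argument, then
\begin{equation}\label{eq:P}
\varphi(H_t,X)=\varphi'(H_t,X)\ \text{a.s.}
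\quad\Longrightarrow\quad
\varphi(H_t,X^\pi)=\varphi'(H_t,X^\pi)\ \text{a.s.}
\tag{P}
\end{equation}
Indeed, given $H_t$, the two functions agree on a closed set of full probability, and such a set contains the support.

Following \citet{gill}, we understand statements about identification to refer to models that are continuous in state and treatment. This applies to the kernels (weakly) and to the generator below. Some convention of this kind is necessary. If $\dot z=c\,\mathbf 1\{a=0\}$, $y=z$, and a Gaussian dose is drawn at time $t=0$ and then held, the path $a\equiv0$ lies in the support but the data do not depend on $c$. Continuity can be dropped if positivity holds in the stronger sense that the law of $(H_t,X^\pi)$ is absolutely continuous with respect to that of $(H_t,X)$, because \eqref{eq:P} is then immediate.

\subsection{The transition law induced by a regime}\label{sec:induced}

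This subsection is needed only for treatments with feedback. The response of a controlled Markov process to feedback is specified by its generator $\cL$ \citep{kurtz}. For the latent ODE, $\cL\psi(z,a)=f(z,a)\cdot\nabla\psi(z)$. A process $(Z,Y,A)$ \emph{obeys} $(\cL,q)$ if
\begin{align}
&\psi(Z_u)-\int_t^u\cL\psi(Z_v,A_v)\,dv\ \text{ is a martingale for each }\psi\in C_c^\infty,
\tag{D}\label{eq:D}\\
&P(Y_u\in\cdot\mid Z_{[t,u]},O_u)=q_u(\cdot\mid Z_u)\quad\text{for }t<u\le T.
\tag{M}\label{eq:M}
\end{align}
The filtration in \eqref{eq:D} is $\sigma(Z_{[t,u]},H_u)$, $t\le u\le T$.

To speak of \emph{the transition law $p^\pi$ induced by $\pi$} presupposes that the model and the regime determine it. That is, every process that starts from the model's law of $(Z_t,H_t)$, obeys $(\cL,q)$ and follows $\pi$ has the same conditional law $p^\pi(\cdot\mid Z_t,H_t)$ of $Z_T$ given $(Z_t,H_t)$. For example, if a regime reads a latent ODE at finitely many fixed times, $p^\pi$ is obtained by alternating the flow with draws from $q$.

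We will use one elementary fact: a continuous martingale $N$ of finite variation that starts at zero vanishes \citep[Proposition~IV.1.2]{revuz}. To see this, stop $N$ when its variation reaches $n$. Then $\E N_u^2=\E\sum(\Delta N)^2\le n\,\E\max|\Delta N|$ for every partition, and the bound tends to zero with the mesh.

\section{A direct proof for fixed paths and dynamic regimes}

\subsection{Causal identifiability}

We assume the following about the model \eqref{eq:model}.

\begin{assumption}\label{ass:latent}
The state is a controlled Markov process with transition law $p(\cdot\mid a,z)$. Thus, under a fixed path $a$, the law of $Z_T^a$ given $(Z_t,H_t)$ is
\[
p^a(\cdot\mid Z_t,H_t)=p(\cdot\mid a,Z_t).
\]
In statements about a general regime $\pi$, the factual and intervened processes satisfy \eqref{eq:D}, and $\pi$ induces a transition law $p^\pi$.
\end{assumption}

\begin{assumption}\label{ass:noise}
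The disturbances are exogenous and temporally independent: for each $u$, $\epsilon_u$ is independent of $(Z_0,\xi,\epsilon_{[0,u)})$.
\end{assumption}

Assumption~\ref{ass:noise} is the independence encoded in the graph of WFK, and it is their justification for the assumption on the observations (their Remark~4.4). They also apply the Markov assumption to the factual treatment path $\bar A=A_{[t,T)}$, in the form
\begin{equation}\label{eq:factual}
P(Z_T\in\cdot\mid \bar A,Z_t,H_t)=p(\cdot\mid\bar A,Z_t).
\end{equation}
This is the second independence relation in their proof. It holds automatically for a latent ODE.

\begin{theorem}[\citealp{wfk}]\label{thm:main}
Assume consistency, SUTVA and Assumptions \ref{ass:latent} and \ref{ass:noise}. The disturbances may affect both treatment and measurement.
\begin{enumerate}
\item[(a)] For a fixed path or dynamic regime $\pi$ and every Borel set $B$,
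\begin{equation}\label{eq:adjust}
P(Y_T^\pi\in B\mid H_t)
=\iint P(Z_t\in dz\mid H_t)\;p^\pi(dz'\mid z,H_t)\;q_T(B\mid z').
\end{equation}
For a fixed path $a$, the middle factor is $p(dz'\mid a,z)$.

\item[(b)] For a fixed path $a$, under observability, positivity and \eqref{eq:factual}, this distribution is determined by the law of $(Y,A)$. It equals
\[
P(Y_T\in B\mid H_t,\bar A=a).
\]

\item[(c)] For a general regime $\pi$, under observability and sequential positivity, it is determined by the law of $(Y,A)$ and the reconstruction maps.
\end{enumerate}
\end{theorem}

\begin{remark}
When the kernels have densities, \eqref{eq:adjust} is equation~(4) of WFK. Part (c) includes fixed paths and does not use \eqref{eq:factual}, which can fail if process noise is combined with feedback (Appendix~\ref{app:example}).
\end{remark}

\begin{proof}
By \eqref{eq:past} and Assumption~\ref{ass:noise}, $\epsilon_u$ is independent of $(Z_{[t,u]},O_u)$, with or without intervention. Since $Y_u=h(Z_u,\epsilon_u)$, both the factual and the intervened process satisfy \eqref{eq:M}, with the same $q$.

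\emph{(a)} The record $O_T^\pi$ contains $H_t$. Condition first on $(Z^\pi_{[t,T]},O^\pi_T)$ and use \eqref{eq:M}. Then condition on $(Z_t,H_t)$ and use Assumption~\ref{ass:latent}:
\begin{align}\label{eq:tower}
P(Y_T^\pi\in B\mid H_t)
&=\E\bigl[q_T(B\mid Z_T^\pi)\bigm| H_t\bigr]\nonumber\\
&=\E\Bigl[\int q_T(B\mid z')\,p^\pi(dz'\mid Z_t,H_t)\Bigm| H_t\Bigr].
\end{align}
This is \eqref{eq:adjust}.

\emph{(b)} Take the same two steps in the data, with $(H_t,\bar A)$ in place of $H_t$ and with \eqref{eq:factual} for the second step. Since $Z_t=r_t(H_t)$, the outer expectation disappears:
\[
P(Y_T\in B\mid H_t,\bar A)=\int q_T(B\mid z')\,p\bigl(dz'\mid\bar A,r_t(H_t)\bigr).
\]
The left side depends only on the law of $(Y,A)$. By \eqref{eq:P}, so does the value of the right side at $\bar A=a$. That value is \eqref{eq:adjust}, because the filtering distribution is the point mass at $r_t(H_t)$.

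\emph{(c)} Let $(\cL',q')$ be a second model satisfying the hypotheses, with the same law of $(Y,A)$ and the same reconstruction maps. The two models then have the same factual law of $(Z_{[t,T]},Y,A)$, so the factual process obeys both. From \eqref{eq:M} we get, for each $u\in(t,T]$,
\[
q_u(\cdot\mid Z_u)=q'_u(\cdot\mid Z_u)\quad\text{a.s.}
\]
The difference of the two martingales in \eqref{eq:D} is $\int_t^u(\cL-\cL')\psi(Z_v,A_v)\,dv$. It is continuous and of finite variation, so it vanishes. Hence, for each $\psi$ and almost every $v$,
\[
\cL\psi(Z_v,A_v)=\cL'\psi(Z_v,A_v)\quad\text{a.s.}
\]
By \eqref{eq:P}, both identities also hold along the intervened process of the first model. That process therefore obeys $(\cL',q')$ as well, and its transition law is the one that $\pi$ induces in the second model. Thus \eqref{eq:tower} holds for it with the kernels of either model, and the two models give the same value of \eqref{eq:adjust}.
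\end{proof}

The assignment rule $b$ appears nowhere in the proof. This is why its dependence on the hidden disturbance needs no separate argument.

\subsection{Latent ODEs with unknown reconstruction maps}

When the vector field is learned, as in the Observable Neural ODEs of WFK, the reconstruction maps are not known in advance. Part (b) does not need them. For latent ODEs they can be removed from part (c) as well.

\begin{corollary}\label{cor:ode}
Two latent ODE models that satisfy the hypotheses of Theorem~\ref{thm:main}(c) and have the same law of $(Y,A)$ give the same $P(Y_T^\pi\in\cdot\mid H_t)$. Their reconstruction maps and state dimensions may differ.
\end{corollary}

\begin{proof}
For $u>t$, the path $Z_{[t,u]}$ is a function of $O_u$, with or without intervention. By \eqref{eq:M}, the law of $Y_u$ given $O_u$ is in both cases
\[
m_u(H_t,A_{[t,u)}):=q_u\bigl(\cdot\mid\Phi_u(r_t(H_t),A_{[t,u)})\bigr).
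\]
Mark the second model by primes. Then $m_u=m'_u$ almost surely in the data and, by \eqref{eq:P}, along the intervened process of the first model.

Put $Z'_u=\Phi'_u(r'_t(H_t),A^\pi_{[t,u)})$. The process $(Z',Y^\pi,A^\pi)$ has the initial law of the second model and follows $\pi$. It satisfies \eqref{eq:D} for $\cL'$ by the chain rule. It satisfies \eqref{eq:M} for $q'$ because $Z'_{[t,u]}$ is a function of $O^\pi_u$ and $m_u=m'_u$. Applying \eqref{eq:tower} to this process shows that $P(Y_T^\pi\in\cdot\mid H_t)$ equals the second model's value of \eqref{eq:adjust}.
\end{proof}

\section{Related Work}

The theorem and its link between observability and identification are due to \citet{wfk}. Theirs is the only earlier proof that we know of, and we use none of its intermediate results.

The tools used here are classical. Computing under an intervention with mechanisms shared by the observational system is the principle of the g-formula \citep{robins}; \citet{dawid} formulate it as stability across regimes. The composition in \eqref{eq:adjust} is the prediction step of nonlinear filtering \citep{jazwinski}. The closest discrete-time result that we know of is that of \citet{helske}, who treats fixed treatment sequences in hidden Markov models by back-door adjustment for the latent state. The use of continuous versions comes from \citet{gill}.

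Part (b) is related to the fact that potential outcomes determined by the observed past are unconfounded \citep[Appendix~E]{cornish}. Part (c) follows the idea of \citet{sokol} that the generator determines post-intervention distributions. \citet{schneider} give an identifiability result for controlled stochastic differential equations under deterministic controls. Describing a latent system through predictions of observables, as in Corollary~\ref{cor:ode}, is the idea of predictive state representations \citep{littman}. For marked point processes, continuous-time identification through likelihood ratios is developed by \citet{ryalen} and \citet{ohlendorff}.

\section{Conclusion and Limitations}

The adjustment formula of WFK is an instance of the tower property, and it holds without observability or positivity. These two conditions enter only in recovering it from data. Observability makes the state a function of the record, and positivity carries identities from the data to the intervention.

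The identification statements rest on the meanings given to positivity and to the induced transition law in Sections \ref{sec:pos} and \ref{sec:induced}. When process noise and feedback occur together, we treat the reconstructed state as available, as WFK do. We do not claim that the reconstruction maps can be left unknown in that case. Serially correlated disturbances, which WFK discuss separately from their theorem, are not treated.

\appendix
\section{Technical Appendix}

\subsection{Process noise combined with feedback}\label{app:example}

The following example is not part of the proof. It explains why part (c) of Theorem~\ref{thm:main} does not condition on the whole treatment path.

Let $t=0$ and $T=2$, and let $Y=Z$ be a standard Brownian motion on which treatment has no effect. The treatment is $0$ on $[0,1)$. At time $1$ it switches to $1$ with probability $3/4$ if $Y_1>0$ and with probability $1/4$ otherwise. It is then held fixed.

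The state is observable. Whatever the trajectory of $Z$, the path $a=\mathbf 1_{[1,2)}$ is followed with probability at least $1/4$, so sequential positivity holds. We have $\E Y_2^a=0$, whereas
\[
\E[Y_2\mid\bar A=a]
=\frac{\tfrac34\,\E Y_1^+-\tfrac14\,\E Y_1^-}{1/2}
=\frac1{\sqrt{2\pi}}.
\]
Thus \eqref{eq:factual} fails. In graphical terms, the back-door path $A_1\leftarrow Y_1\leftarrow Z_1\rightarrow Z_2$ is not blocked by variables up to time $t$, so the conditional front-door criterion does not apply with that conditioning set. Parts (a) and (c) still apply, with the Brownian transition law as the middle factor of \eqref{eq:adjust}.

\end{document}
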